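# On the complexity of detecting sharp local minimizers without a constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein and Volk showed that, under the Guignard constraint qualification, the sharp local minimizers of a nonlinear optimization problem are its strong Karush-Kuhn-Tucker points. We determine the computational price of dropping this assumption for problems with polynomial data. Deciding the existence of a strong Karush-Kuhn-Tucker point is $\exists\mathbb R$-complete, whereas deciding the existence of a sharp local minimizer is complete for $\exists\forall\mathbb R$, the second level of the real hierarchy. The lower bound holds for a linear objective, quadratic constraints and a compact contractible feasible set on which the Guignard constraint qualification fails at only finitely many points. It is also $\exists\forall\mathbb R$-complete to decide whether a system of quadratic equations has an isolated real solution, and whether a quartic polynomial has a strict local minimizer. For cardinality-constrained linear programs, deciding the existence of a strict local minimizer is $\Sigma_2^p$-complete. It becomes NP-complete if the minimizer has to meet the cardinality bound up to a fixed constant.

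**KEYWORDS**
Sharp local minimizer, strong Karush-Kuhn-Tucker point, Guignard constraint qualification, isolated point, theory of the reals, cardinality constraint

**AMS CLASSIFICATION**
90C30, 90C60, 14P10, 68Q17

## 1. Introduction

This paper deals with optimization problems

$$P:\quad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\ h(x)=0$$

in which $f$ and the components of $g$ and $h$ are polynomials with integer coefficients. We write $X$ for the feasible set, $T(X,\bar x)$ for its tangent cone at $\bar x\in X$, and

$$L(\bar x)=\{d\mid \nabla g_A(\bar x)^\intercal d\le0,\ \nabla h(\bar x)^\intercal d=0\}$$

for the linearization cone, where $g_A$ collects the inequality constraints active at $\bar x$. The Abadie constraint qualification (ACQ) requires these two cones to agree. The weaker Guignard constraint qualification (GCQ) requires this only of their polars.

A point $\bar x\in X$ is a *strict* local minimizer if $f(x)>f(\bar x)$ for all other feasible $x$ near $\bar x$. It is *sharp* if these points even satisfy $f(x)\ge f(\bar x)+\alpha\|x-\bar x\|$ for some $\alpha>0$. Following [1], $\bar x\in X$ is a *strong Karush-Kuhn-Tucker (KKT) point* if $\operatorname{rank}(\nabla g_A(\bar x),\nabla h(\bar x))=n$ and the system

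$$\nabla f(\bar x)+\nabla g_A(\bar x)\lambda+\nabla h(\bar x)\mu=0,\quad\lambda>0$$

is solvable. Stein and Volk, extending a result of Still and Streng [2], relate these notions as follows.

**Theorem 1.1** ([1, Lem. 2.4, Sec. 3])**.** *A point $\bar x\in X$ is a strong KKT point if and only if $\nabla f(\bar x)^\intercal d>0$ for all $d\in L(\bar x)\setminus\{0\}$. Every strong KKT point is a sharp local minimizer, and the converse is true at points satisfying the GCQ.*

In particular, the strict local minimizers are exactly the strong KKT points under the two hypotheses of [1, Th. 5.1]:

- **(A)** all feasible points satisfy the GCQ;
- **(B)** all strict local minimizers are sharp.

Without the GCQ, sharpness may express a universally quantified statement.

**Example 1.2.** *Let $G$ be a quartic form on $\mathbb R^l$, and minimize $s$ subject to $s\ge0$, $su=0$ and $G(u)\le0$. The origin violates the rank condition. It is a sharp local minimizer exactly if $G(u)>0$ holds for all $u\ne0$.*

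We ask how far the hypotheses in [1] could be relaxed if arbitrary polynomial-time reformulations of $P$ were allowed. To this end we classify the problem of deciding whether a sharp or strict local minimizer exists.

We use the bit model, with coefficients in binary and exponents in unary. The classes $\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the decision problems with a polynomial-time many-one reduction to the truth of sentences $\exists x\,\Psi(x)$ and $\exists x\,\forall y\,\Psi(x,y)$, respectively. Here $x$ and $y$ are real vectors, and $\Psi$ is a Boolean combination of polynomial inequalities. The complementary classes are $\forall\mathbb R$ and $\forall\exists\mathbb R$. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\exists\forall\mathbb R\subseteq\mathrm{PSPACE}$, and no inclusion is known to be strict. Hardness for instances with certain properties means that the reduction produces only such instances.

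Our results on the existence of a strict local minimizer read as follows. In the first two rows, strict and sharp local minimizers coincide.

| Instances | Complexity | Result |
|---|---|---|
| (A) and (B) hold | $\exists\mathbb R$-complete | Theorem 2.6 |
| (B) holds, and the GCQ holds outside a finite set | $\exists\forall\mathbb R$-complete | Theorem 4.3 |
| (A) holds, since there are no constraints | $\exists\forall\mathbb R$-complete | Theorem 4.7 |

Hardness of testing a *given* point for local minimality goes back to [3,4]. Ahmadi and Zhang [5,6] proved that the existence of a strict local minimizer is NP-hard to decide for quartic polynomials, and treated cubic polynomials by semidefinite programming. For $f=0$ the sharp local minimizers are the isolated points of $X$, whose complexity was studied by Bürgisser and Cucker [7]. In the bit model, their results leave the existence of an isolated point of a semialgebraic set between $\forall\mathbb R$-hardness and membership in $\exists\forall\mathbb R$. To our knowledge this gap has remained open, and Theorem 4.6 closes it. Second-level completeness is familiar from bilevel optimization [8], but the problems considered here have only one level.

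Several of our tools are known. We start from normal forms of Schaefer and Štefankovič [9]. Small generic constants are simulated by repeated squaring as in [7,9,10], and the use of a cone to test a single point, as in Example 1.2, is standard [3,7]. The new step shows that the outer quantifier of an $\exists\forall$ sentence may be restricted to the finitely many solutions of a regular polynomial system of polynomial size. It adapts the sampling of intersections of perturbed hypersurfaces [11, Ch. 13] to hypersurfaces which are only given implicitly, through lower level critical points as in semi-infinite programming [12].

Section 2 collects the tools and treats strong KKT points. Section 3 constructs the finite set of test points, from which Section 4 derives the lower bounds. Section 5 turns to cardinality constraints, and Section 6 contains final remarks.

## 2. The existence of strong Karush-Kuhn-Tucker points

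Our reductions start from the following complete problems. Versions with $F=0$ or $F\neq0$ are brought into this form by squaring.

**Theorem 2.1** ([9])**.** *There is a constant $D\ge2$ such that, for integer polynomials $F$ of degree at most $D$, deciding*

$$\exists x\in[0,1]^k:\ F(x)\le0 \tag{1}$$

*is $\exists\mathbb R$-complete, and deciding*

$$\exists x\in[0,1]^k\ \forall y\in[0,1]^l:\ F(x,y)>0 \tag{2}$$

*is $\exists\forall\mathbb R$-complete.*

We may assume $k,l\ge1$. Basic facts on the dimension and the connected components of semialgebraic sets are taken from [13].

**Definition 2.2.** *For a polynomial $G$ on $\mathbb R^N$ put*

$$\nabla^\square G(z)=\big(z_i(1-z_i)\,\partial_iG(z)\big)_{i=1,\dots,N}.$$

*A point $z\in[0,1]^N$ with $\nabla^\square G(z)=0$ is called* box-critical, *and $G(z)$ is then a* box-critical value. *The point is* nondegenerate *if the Jacobian of $\nabla^\square G$ at $z$ is nonsingular.*

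Every local minimizer of $G$ on $[0,1]^N$ is box-critical.

**Lemma 2.3.** *Let $G$ be a real polynomial on $\mathbb R^N$.*

*a) $G$ has finitely many box-critical values.*

*b) For almost all $a\in\mathbb R^N$, the box-critical points of $G(z)+a^\intercal z$ are nondegenerate and finite in number.*

**Proof.** The box-critical points are the critical points of the restrictions of $G$ to the relatively open faces of the cube. By Sard's theorem their values form a null set. Since this set is semialgebraic, it is finite.

For part b fix a relatively open face, with free coordinates $I$ and fixed coordinates $J$. For $z$ in this face and $\nu\in\mathbb R^J$ let

$$\Theta(z_I,\nu)=-\nabla G(z)+\sum_{j\in J}\nu_je_j,$$

where $e_j$ is the $j$th unit vector. Then $z$ is box-critical for $G+a^\intercal z$ if and only if $a=\Theta(z_I,\nu)$ for some $\nu$. Almost every $a$ is a regular value of $\Theta$ and avoids the null sets $\Theta(\{\nu_j=0\})$, $j\in J$. For such $a$, every box-critical point in the face has a nonsingular partial Hessian $\nabla^2_{II}G(z)$ and satisfies $\nu_j\neq0$ for all $j\in J$.

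In the Jacobian of $\nabla^\square(G+a^\intercal z)$, row $j\in J$ is $\pm\nu_je_j^\intercal$, and row $i\in I$ is a positive multiple of row $i$ of $\nabla^2G(z)$. Hence the Jacobian is nonsingular. As there are finitely many faces, for almost all $a$ the compact set of box-critical points consists of nondegenerate, and thus isolated, points. □

The next lemma lets us treat finitely many parameters as successively smaller infinitesimals. Statements of this type are used in [7,9,10], and we include the short proof.

**Lemma 2.4.** *There is a constant $c\in\mathbb N$ with the following property. For integers $r\ge1$ and $\Lambda\ge\max\{r,2\}$ let $\tau=\Lambda^c+\Lambda+2$, $M=2^\tau$, $\varepsilon_0=1/2$ and*

$$\Omega=\{\varepsilon\in\mathbb R^r\mid 0<\varepsilon_i\le\varepsilon_{i-1}^M,\ i=1,\dots,r\}.$$

*If $E\subseteq\mathbb R^r$ is defined by a prenex formula of length at most $\Lambda$ with at most two quantifier blocks, then $\Omega\subseteq E$ or $\Omega\cap E=\emptyset$.*

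**Proof.** By effective quantifier elimination [11, Th. 14.16], for a suitable constant $c$ the set $E$ is described by sign conditions on integer polynomials of degree at most $\Delta=2^{\Lambda^c}$, with coefficients of absolute value at most $2^\Delta$. It suffices to show that each nonzero polynomial of this kind has constant sign on $\Omega$.

Order its exponent vectors lexicographically, comparing the last coordinate first, and let $\alpha$ be the smallest. Let $\beta$ be another one, and let $i$ be the last index at which they differ. Then $\beta_i>\alpha_i$, so that on $\Omega$

$$\varepsilon^\beta/\varepsilon^\alpha\le\varepsilon_i\,\varepsilon_{i-1}^{-\Delta}\le\varepsilon_{i-1}^{M-\Delta}\le2^{\Delta-M}.$$

There are at most $(\Delta+1)^r\le2^{\Delta r}$ monomials. The terms with $\beta\ne\alpha$ therefore have total absolute value at most $2^{\Delta(r+2)-M}\varepsilon^\alpha<\varepsilon^\alpha$. Hence the sign is that of the nonzero integer coefficient of $\varepsilon^\alpha$. □

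A point of $\Omega$ has a short description. The system

$$2w_0-1=0,\qquad w_j-w_{j-1}^2=0,\quad j=1,\dots,r\tau, \tag{3}$$

has a nonsingular triangular Jacobian. Its unique solution lies in the unit cube and satisfies

$$\delta:=(w_\tau,w_{2\tau},\dots,w_{r\tau})\in\Omega.$$

To prove $\delta\in E$, it is thus enough to find any point of $\Omega$ in $E$.

**Remark 2.5.** *Constraints of degree at most a constant $d$ can be made quadratic in polynomial time. Let $\Gamma(x)$ list the monomials of degrees $1,\dots,d$. Introduce a variable for each monomial of degree at least two, define it as a product of two earlier variables, and write the original constraints as affine constraints.*

*The new feasible set is $\Gamma(X)$, and $\Gamma$ is a smooth embedding with a linear left inverse. The linearized product equations describe the range of $\Gamma'(x)$, so this map carries the tangent and linearization cones onto the new ones. Consequently the topology of the feasible set, the ACQ, and strict and sharp local minimizers are preserved. By Theorem 1.1, so are strong KKT points.*

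**Theorem 2.6.** *Deciding whether $P$ has a strong KKT point is $\exists\mathbb R$-complete. Hardness holds for problems with $f=0$ and quadratic constraints which satisfy (A) and (B).*

**Proof.** A feasible point $x$ is a strong KKT point if and only if there are vectors $\lambda,\mu$ and a matrix $W$ with $\lambda_ig_i(x)=0$ and $\lambda_i-g_i(x)>0$ for all $i$, and

$$\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu=0,\qquad\big(\nabla g(x)\operatorname{diag}(\lambda),\nabla h(x)\big)W=I_n. \tag{4}$$

This proves membership in $\exists\mathbb R$.

Given an instance of (1), consider parameters $(\theta,a)\in\mathbb R^{1+k}$. Let $E_1$ be the set of parameters for which all box-critical points of $F+a^\intercal x$ are nondegenerate. Let $E_2$ be the set of those for which some box-critical point of $F+a^\intercal x$ satisfies $F(x)\le\theta$. A square matrix $J$ is nonsingular if and only if $\forall d\,(Jd=0\Rightarrow d=0)$. Hence both sets have formulas of polynomial length with one quantifier block, and we choose $\Lambda$ accordingly.

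Since $\Omega$ has interior points, Lemmas 2.3 and 2.4 give $\delta\in E_1$. If (1) is true, take a point of $\Omega$ with $\sum_ia_i\le\theta$. A minimizer of $F+a^\intercal x$ on the cube then satisfies $F(x)\le\theta$, so that $\delta\in E_2$. If (1) is false, a point of $\Omega$ with $\theta<\min_{[0,1]^k}F$ lies outside $E_2$, so that $\delta\notin E_2$.

Now impose (3), identify $(\theta,a)$ with $(w_\tau,\dots,w_{(k+1)\tau})$, and add the constraints

$$x\in[0,1]^k,\qquad\nabla^\square_x(F(x)+a^\intercal x)=0,\qquad F(x)\le\theta.$$

This problem is feasible if and only if (1) is true. At each feasible point the equations have a nonsingular Jacobian, so the linearization cone is $\{0\}$. Thus every feasible point satisfies the ACQ and is a strong KKT point for $f=0$. Remark 2.5 completes the proof. □

## 3. A finite set of test points

Fix an instance $F$ of (2) and define the continuous function

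$$\varphi(x)=\min_{y\in[0,1]^l}F(x,y),\qquad x\in[0,1]^k.$$

Then (2) says that $\varphi$ is positive somewhere. We plan to attach a cone as in Example 1.2 to each of finitely many test points $x$. A grid with polynomially many binary digits does not suffice for this purpose.

**Example 3.1.** *For polynomials $\psi_1,\dots,\psi_l$ let $F(x,y)=\sum_jy_j\psi_j(x)+(1-\sum_jy_j)^2$. Then $\varphi(x)>0$ holds if and only if all $\psi_j(x)$ are positive. If these inequalities are $0<2x_1<1$ and $0<x_{i+1}<x_i^2$ for $i<k$, they force $0<x_k<2^{-2^{k-1}}$.*

We therefore adapt the test points to $F$. The nonnegative polynomial

$$R(x,y,v)=(F(x,y)-v)^2+\|\nabla_y^\square F(x,y)\|^2$$

vanishes for $y\in[0,1]^l$ exactly if $y$ is a box-critical point of $F(x,\cdot)$ with value $v$. We take $k$ copies of $y$ and put $z=(x,y^1,\dots,y^k)\in\mathbb R^N$, where $N=k+kl$. For switches $b\in\{0,1\}^k$ and parameters $v\in\mathbb R^k$, $a\in\mathbb R^N$ let

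$$\Phi(z;b,v,a)=\sum_{i=1}^kb_i\,R(x,y^i,v_i)+a^\intercal z$$

and

$$Q(v,a)=\{(b,z)\in\{0,1\}^k\times[0,1]^N\mid\nabla^\square_z\Phi(z;b,v,a)=0\}.$$

We add a last parameter $\theta\in\mathbb R$ and consider two sets of vectors $(v,a,\theta)\in\mathbb R^r$, where $r=k+N+1$:

- $E_{\rm reg}$ contains those for which, at every $(b,z)\in Q(v,a)$, the point $z$ is nondegenerate for $\Phi(\cdot\,;b,v,a)$ and $\theta$ is not a box-critical value of $F(x,\cdot)$.
- $E_{\rm hit}$ contains those for which some $(b,z)\in Q(v,a)$ satisfies $F(x,y)>\theta$ for all $y\in[0,1]^l$.

The first set is defined by a universal formula and the second by an $\exists\forall$ formula. Both formulas have polynomial length, since all degrees are bounded in terms of $D$. Let $\Lambda\ge r$ be a polynomial bound for these lengths, and take $M$, $\Omega$ and $\delta$ as in Section 2.

**Lemma 3.2.** *We have $\delta\in E_{\rm reg}$.*

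**Proof.** Choose $v$ in accordance with the inequalities defining $\Omega$. Apply Lemma 2.3b for each of the finitely many vectors $b$. This gives an admissible $a$ for which $Q(v,a)$ is finite and all its points are nondegenerate. By Lemma 2.3a only finitely many values of $\theta$ then have to be avoided. So $E_{\rm reg}$ meets $\Omega$, and Lemma 2.4 applies. □

The following lemma is the core of the reduction.

**Lemma 3.3.** *If (2) is true, then $\delta\in E_{\rm hit}$.*

**Proof.** By Lemma 2.4 it suffices to find one point of $\Omega$ in $E_{\rm hit}$.

*Step 1: the choice of $v$.* Consider the semialgebraic set of all $(x,v_1,\dots,v_{k+1})$ with $x\in[0,1]^k$ such that every $v_i$ is a box-critical value of $F(x,\cdot)$. By Lemma 2.3a its fibers over $x$ are finite, so its dimension is at most $k$. Its projection to the last $k+1$ coordinates therefore has empty interior.

Since $\max\varphi>0$, the inequalities

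$$0<v_1<\min\{2^{-M},\max\varphi\},\qquad0<v_{i+1}<v_i^M,\quad i=1,\dots,k,$$

define a nonempty open subset of $\mathbb R^{k+1}$. We may thus choose a solution such that

$$\text{for no }x\in[0,1]^k\text{ are all of }v_1,\dots,v_{k+1}\text{ box-critical values of }F(x,\cdot). \tag{5}$$

Put $v=(v_1,\dots,v_k)$. The number $v_{k+1}$ is only used in this proof.

*Step 2: a connected component on which $\varphi$ is positive.* For $j=0,\dots,k$ let

$$R_j(z)=\sum_{i=1}^jR(x,y^i,v_i),\qquad Z_j=\{z\in[0,1]^N\mid R_j(z)=0\}.$$

Let $j\le k$ be the largest index for which $Z_j$ contains a point with $\varphi(x)>v_{j+1}$. Such an index exists, because $Z_0$ is the whole cube and $v_1<\max\varphi$. Let $K$ be the connected component of $Z_j$ containing such a point. We claim that

$$\varphi(x)>v_{j+1}\quad\text{for all }z\in K. \tag{6}$$

Otherwise the connectedness of $K$ yields some $z\in K$ with $\varphi(x)=v_{j+1}$. A global minimizer $y$ of $F(x,\cdot)$ on the cube is then box-critical with value $v_{j+1}$. For $j=k$ this contradicts (5), since $z\in Z_k$ provides the values $v_1,\dots,v_k$. For $j<k$ we replace the block $y^{j+1}$ of $z$ by $y$. The result is a point of $Z_{j+1}$ with $\varphi(x)=v_{j+1}>v_{j+2}$, which contradicts the maximality of $j$. This proves (6).

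*Step 3: the choice of $a$ and $\theta$.* The compact semialgebraic set $Z_j$ has finitely many connected components. Hence, for small $\rho>0$, the compact set

$$U=\{z\in[0,1]^N\mid\operatorname{dist}(z,K)\le\rho\}$$

meets $Z_j$ only in $K$, and $\varphi(x)>v_{j+1}$ holds throughout $U$. There is some $\eta>0$ with $R_j\ge\eta$ at all points of $U$ at distance exactly $\rho$ from $K$.

Choose $a$ and $\theta$ with $(v,a,\theta)\in\Omega$, $\sum_ia_i<\eta$ and $\theta<v_{j+1}$. The function $R_j(z)+a^\intercal z$ is smaller than $\eta$ on $K$ and at least $\eta$ at distance $\rho$ from $K$. A minimizer $z$ of it on $U$ therefore has distance less than $\rho$ from $K$, and so it is a local minimizer on the cube.

For $b_1=\dots=b_j=1$ and $b_{j+1}=\dots=b_k=0$ this function is $\Phi(\cdot\,;b,v,a)$. Hence $(b,z)\in Q(v,a)$, and $\varphi(x)>v_{j+1}>\theta$. □

We summarize the construction in a form which no longer mentions the parameters $v$ and $a$.

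**Theorem 3.4.** *From an instance $F$ of (2) one can compute in polynomial time a map $H:\mathbb R^m\to\mathbb R^m$, consisting of integer polynomials of degree bounded in terms of $D$, with the following properties. The variable vector $\xi$ of $H$ contains a block $x\in\mathbb R^k$ and an entry $\theta$, and $Q=\{\xi\in[0,1]^m\mid H(\xi)=0\}$ satisfies:*

*a) The Jacobian $H'(\xi)$ is nonsingular for all $\xi\in Q$. In particular, $Q$ is finite.*

*b) For all $\xi\in Q$, the number $\theta$ is positive and is not a box-critical value of $F(x,\cdot)$.*

*c) Sentence (2) is true if and only if $\varphi(x)>\theta$ holds for some $\xi\in Q$.*

**Proof.** Let $\xi=(w,b,z)$, and identify $(v,a,\theta)$ with $(w_\tau,\dots,w_{r\tau})$. Let $H=0$ consist of (3), the equations $b_i(1-b_i)=0$ and $\nabla_z^\square\Phi(z;b,v,a)=0$. This is a square system of polynomial size and bounded degree with a block triangular Jacobian. On $Q$ the first two diagonal blocks are clearly nonsingular. Lemma 3.2 gives the nonsingularity of the third, and also part b. Part c follows from Lemma 3.3 and $\theta>0$. □

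## 4. The existence of sharp local minimizers

The expression

$$G(\xi,u,t)=t^D\big(F(x,u/t)-\theta\big),\qquad u\in\mathbb R^l,\ t\in\mathbb R,$$

is a polynomial which is homogeneous of degree $D\ge2$ in $(u,t)$. We define

$$C(\xi)=\{(u,t)\mid 0\le u_j\le t\le1\ \ (j=1,\dots,l),\ \ G(\xi,u,t)\le0\}.$$

This set is compact and star-shaped with respect to the origin, which is its only point with $t=0$. Its points with $t>0$ correspond to vectors $y=u/t\in[0,1]^l$ with $F(x,y)\le\theta$. Hence

$$C(\xi)=\{0\}\iff\varphi(x)>\theta. \tag{7}$$

We assign to $F$ the problem

$$P_F:\quad\min_{\xi,s,u,t}\ s\quad\text{s.t.}\quad\xi\in[0,1]^m,\ \ 0\le s\le1,\ \ (1-s)H(\xi)=0,\ \ st=0,\ \ (u,t)\in C(\xi).$$

Its feasible set $X_F$ consists of three parts:

- the cube $[0,1]^m$ at height $s=1$, with $(u,t)=0$;
- for each $\xi\in Q$, the segment $0\le s\le1$, with $(u,t)=0$;
- for each $\xi\in Q$, the set $C(\xi)$, attached to this segment at height $s=0$.

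**Lemma 4.1.** *The set $X_F$ is compact and contractible. The strict local minimizers of $P_F$ are the points $(\xi,0,0,0)$ with $\xi\in Q$ and $\varphi(x)>\theta$. They are all sharp, and $P_F$ has no strong KKT point.*

**Proof.** Compactness is clear. To contract $X_F$, first scale $(u,t)$ to zero, then raise $s$ to one, and finally contract the cube.

No point with $s=1$ is a strict local minimizer, because the objective is constant on the cube. At a point with $0<s<1$ one can decrease $s$. A point with $s=0$ is a strict local minimizer if and only if it is isolated in $X_F\cap\{s=0\}$. Since $Q$ is finite and $C(\xi)$ is star-shaped, this means $C(\xi)=\{0\}$, and (7) gives the asserted description. Near such a point $X_F$ is a segment in the direction of $s$, so the minimizer is sharp.

By Theorem 1.1 only these minimizers could be strong KKT points. At each of them the gradients of $st$ and $G$ vanish. The unit vector in the direction of $t$ thus lies in the linearization cone and is orthogonal to the gradient of the objective. Theorem 1.1 rules out the strong KKT property. □

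**Lemma 4.2.** *The ACQ holds at all but finitely many points of $X_F$.*

**Proof.** We exclude the finitely many points with $\xi\in Q$, $s\in\{0,1\}$ and $(u,t)=0$. Let $d=(d_\xi,d_s,d_u,d_t)$ belong to the linearization cone at any other feasible point. There are three cases.

Suppose first that $s=1$ and $H(\xi)\neq0$. Linearizing $(1-s)H(\xi)=0$ and $st=0$ gives $d_s=d_t=0$. The active constraints $0\le u_j\le t$ then give $d_u=0$. Since $d_\xi$ is tangent to the cube, $d$ is tangent to $X_F$.

Suppose next that $0<s<1$. Then $\xi\in Q$ and $H'(\xi)d_\xi=0$, so $d_\xi=0$ by Theorem 3.4a. As before $d_t=0$ and $d_u=0$, and $d$ is tangent to the segment.

Finally suppose that $t>0$. Then $s=0$ and $\xi\in Q$, and we obtain $d_s=0$ and $d_\xi=0$. So $(d_u,d_t)$ lies in the linearization cone of the system defining $C(\xi)$, with $\xi$ fixed. In the coordinates $(y,t)=(u/t,t)$, and up to positive factors, this system reads

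$$y\in[0,1]^l,\qquad t\le1,\qquad F(x,y)\le\theta.$$

Its active gradients could only be linearly dependent if $y$ were box-critical for $F(x,\cdot)$ with value $\theta$. Theorem 3.4b excludes this. Linear independence implies the ACQ for this system, so $(d_u,d_t)$ is tangent to $C(\xi)$. □

We arrive at the main result.

**Theorem 4.3.** *Deciding whether $P$ has a sharp local minimizer is $\exists\forall\mathbb R$-complete, and so is deciding whether it has a strict local minimizer. Hardness holds for problems which have all of the following properties:*

*a) The objective is linear and the constraints are at most quadratic.*

*b) The feasible set is compact and contractible.*

*c) The ACQ, and hence the GCQ, holds at all but finitely many feasible points.*

*d) Condition (B) holds, and there is no strong KKT point.*

**Proof.** A sharp local minimizer exists if and only if there are $\bar x\in X$ and $\alpha,\rho>0$ such that all $x\in X$ with $\|x-\bar x\|^2\le\rho$ satisfy

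$$f(x)\ge f(\bar x)\quad\text{and}\quad(f(x)-f(\bar x))^2\ge\alpha^2\|x-\bar x\|^2.$$

This is an $\exists\forall$ sentence of polynomial length, and strict local minimizers are handled in the same way.

By Theorem 3.4c and Lemma 4.1, $P_F$ has a sharp, or equivalently a strict, local minimizer if and only if (2) is true. Hardness follows from Theorem 2.1. The listed properties follow from Lemmas 4.1 and 4.2 and Remark 2.5. □

Together with Theorem 2.6, this limits every attempt to repair the failure of the GCQ by a reformulation.

**Corollary 4.4.** *Unless $\exists\mathbb R=\exists\forall\mathbb R$, no polynomial-time algorithm transforms each problem $P$ with the properties in Theorem 4.3 into a polynomial optimization problem $P'$ which has a strong KKT point exactly if $P$ has a sharp local minimizer.*

Here $P'$ may have other variables, constraints and objective, and its points need not correspond to those of $P$.

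One may also try to weaken the GCQ by exploiting a fixed objective function. The weakest possible hypothesis is then the desired conclusion itself, whose complexity we can now determine.

**Corollary 4.5.** *Deciding whether every sharp local minimizer of $P$ is a strong KKT point is $\forall\exists\mathbb R$-complete.*

**Proof.** The property says that for all $\bar x\in X$ and $\alpha,\rho>0$, either some feasible $x$ with $\|x-\bar x\|^2\le\rho$ violates the growth condition, or $\bar x$ has a certificate as in (4). This is a $\forall\exists$ sentence. For the instances in Theorem 4.3 the property holds if and only if there is no sharp local minimizer. □

Next we settle the problem of isolated points considered in [7].

**Theorem 4.6.** *Deciding whether a semialgebraic set, given by a quantifier-free formula, has an isolated point is $\exists\forall\mathbb R$-complete. Hardness holds for compact sets defined by quadratic equations.*

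**Proof.** Membership is immediate from the definition. By the proof of Lemma 4.1 and Theorem 3.4c, the compact set $X_F\cap\{s=0\}$ has an isolated point if and only if (2) is true. We make its description quadratic by Remark 2.5.

Then we replace the inequalities $g_i\le0$, one at a time, by equations $g_i+\sigma_i^2=0$ with new variables $\sigma_i$. In each step the new set is the union of the graphs of the continuous functions $\pm\sqrt{-g_i}$ over the old set. It is therefore compact, and each of its points is isolated if and only if its projection is. □

Finally we keep (A) and drop (B). The next result sharpens the NP-hardness from [5,6] to an exact classification.

**Theorem 4.7.** *Deciding whether an integer polynomial of degree four has an unconstrained strict local minimizer is $\exists\forall\mathbb R$-complete, even for sums of squares of polynomials of degree at most two.*

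**Proof.** Membership is part of Theorem 4.3. Given a quadratic map $h:\mathbb R^n\to\mathbb R^q$, define on $\mathbb R^n\times\mathbb R^q\times\mathbb R^2$ the polynomial

$$f(z,\sigma,\omega)=\|h(z)-\sigma\|^2+\|\sigma\|^2+\big(\|\omega\|^2-\|\sigma\|^2\big)^2.$$

Let $(z,\sigma,\omega)$ be a strict local minimizer. As $f$ is invariant under rotations of $\omega$, we have $\omega=0$. If $\sigma\neq0$, a small nonzero $\omega$ would decrease $f$, so $\sigma=0$. Now $0=\nabla_\sigma f(z,0,0)=-2h(z)$, and $f$ vanishes at the minimizer.

Since $f\ge0$, its strict local minimizers are therefore exactly its isolated zeros. These are the points $(z,0,0)$ for which $z$ is an isolated zero of $h$, and Theorem 4.6 applies. □

## 5. Application to linear programs with a cardinality constraint

We now apply the idea of Section 4 to problems

$$CCLP:\quad\min_{x\in\mathbb R^n}c^\intercal x\quad\text{s.t.}\quad Ax\le\alpha,\ Bx=\beta,\ \|x\|_0\le\kappa$$

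with integer data and $1\le\kappa<n$, where $\|x\|_0$ counts the nonzero entries of $x$. By [1, Cor. 5.8], the strict local minimizers with $\|x\|_0=\kappa$ correspond to strong KKT points of the continuous reformulation from [14]. The following result shows how the complexity depends on the slack in the cardinality constraint. Binary test points suffice here, so Section 3 is not needed.

**Theorem 5.1.**

*a) For each fixed integer $\gamma\ge0$, deciding whether CCLP has a strict local minimizer with $\|x\|_0\ge\kappa-\gamma$ is NP-complete.*

*b) Deciding whether CCLP has a strict local minimizer is $\Sigma_2^p$-complete. For each fixed $\varepsilon>0$, hardness holds for instances in which $A,B,\alpha,\beta,c$ have entries in $\{0,\pm1\}$, the feasible set is compact and star-shaped, and all strict local minimizers satisfy $\|x\|_0\ge\kappa-n^\varepsilon$.*

**Proof.** For an index set $J$ with $|J|=\kappa$ put

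$$X_J=\{x\mid Ax\le\alpha,\ Bx=\beta,\ x_i=0\text{ for }i\notin J\}.$$

Near a feasible point $\bar x$, the feasible set is the union of the polyhedra $X_J$ for which $J$ contains the support of $\bar x$. So $\bar x$ is a strict local minimizer if and only if it is the unique minimizer on each of them. In that case it is a vertex of some $X_J$ and has polynomial encoding length. For given $\bar x$ and $J$, unique minimality can be checked by linear programming. This proves membership in $\Sigma_2^p$. In part a at most $n^\gamma$ sets $J$ occur, which proves membership in NP.

For hardness let $\psi(\zeta,\eta)$ be a formula in conjunctive normal form, with $\zeta\in\{0,1\}^k$, $k\ge1$, and $\eta\in\{0,1\}^l$, in which no clause repeats a literal. It is $\Sigma_2^p$-complete to decide whether $\psi(\zeta,\cdot)$ is unsatisfiable for some $\zeta$ [15].

Fix an integer $\rho\ge l+2$. We use nonnegative variables $s,t,p_{ir},q_{ir},u_j,w_j$, where $1\le i\le k$, $1\le r\le\rho$ and $1\le j\le l$, and impose

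$$t\le s\le1,\qquad p_{ir}=p_{i1},\qquad p_{ir}+q_{ir}=s,\qquad u_j+w_j=t.$$

The literals $\zeta_i,\neg\zeta_i,\eta_j,\neg\eta_j$ are represented by $p_{i1},q_{i1},u_j,w_j$. For each clause we require that the variables representing its literals sum to at least $t$. We minimize $-s$ and set $\kappa=k\rho+l+2$.

All constraints except $s\le1$ are invariant under positive scaling, and $s=0$ forces $x=0$. The feasible set is thus the union of the segments from the origin to the points of its compact slice $X^1$ at $s=1$.

We now describe $X^1$. Index $i$ contributes $\rho$ nonzero entries if $p_{i1}\in\{0,1\}$, and $2\rho$ otherwise. Since $1+(k+1)\rho>\kappa$, the vector $\zeta=(p_{11},\dots,p_{k1})$ must be binary. For each binary $\zeta$ there is exactly one point with $t=0$, and it has $\kappa-l-1$ nonzero entries. For $t>0$ the cardinality constraint leaves exactly one nonzero entry in each pair $(u_j,w_j)$. Then $u=t\eta$ with binary $\eta$, and the clause inequalities say that $\psi(\zeta,\eta)$ is true.

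The part of $X^1$ belonging to $\zeta$ therefore consists of the point with $t=0$ and one segment issuing from it for each satisfying $\eta$. In particular $X^1$ is nonempty, so the strict local minimizers are the isolated points of $X^1$. One exists if and only if $\psi(\zeta,\cdot)$ is unsatisfiable for some $\zeta$. The choice $\rho=(l+2)^{\lceil1/\varepsilon\rceil}$ gives $l+1\le n^\varepsilon$ and proves part b.

For part a take $l=0$ and $\rho=\gamma+2$, and add the equation $t=s$. Then $X^1$ consists of one point for each satisfying assignment of $\psi$. Each of these points is a strict local minimizer with exactly $\kappa$ nonzero entries. If $\psi$ is unsatisfiable, only the origin is feasible, and $0<\kappa-\gamma$. This proves NP-hardness. □

Hence, unless $\mathrm{NP}=\Sigma_2^p$, the characterization in [1, Cor. 5.8] cannot be extended to slack $n^\varepsilon$ by any certificate of polynomial size that is verifiable in polynomial time.

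## 6. Final remarks

For polynomial problems, each of the hypotheses (A) and (B) is needed to keep the existence of strict local minimizers in $\exists\mathbb R$, unless $\exists\mathbb R=\exists\forall\mathbb R$. The completeness results themselves are unconditional. They concern the worst case and do not conflict with the generic validity of constraint qualifications. In Theorem 4.3 the finite set on which the GCQ may fail is given only implicitly and can have exponentially many points.

Theorem 3.4 does not refer to local minimizers, so it may be useful for other questions on the existence of a locally unique object. Our quartic construction always has global minimizers. We therefore leave open whether the existence of a not necessarily strict local minimizer of a quartic polynomial is $\exists\forall\mathbb R$-complete as well.
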